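# Exponential Lower Bounds for the Optimal Control of Pull Manufacturing Systems with Two Part-Types or Two Visits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study fluid pull manufacturing systems with constant demand and holding costs that are non-decreasing along the route. For flow shops with one part-type, Perkins and Kumar showed that each machine need only be started once, and that the optimal control can be found from a few small quadratic programs. They asked for extensions to several part-types and to re-entrant lines. We show that in both directions the first step already makes the exact solution exponentially complex in the number of machines.

We exhibit flow shops with two part-types and $4n+1$ machines in which, under every optimal control, one production rate oscillates $2^n$ times. Computing the optimal cost of a two part-type flow shop to a prescribed number of bits is #P-hard. These examples use small demand rates and widely spread costs, all of polynomial bit length.

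We also exhibit re-entrant lines, with one part-type and at most two visits to each machine, whose optimal controls switch exponentially often. No family of rational quadratic programs of subexponential size, parameterized by the initial state, gives their optimal cost. This bound is unconditional. It holds even when the bottleneck condition under which Perkins and Kumar solved re-entrant lines is met to within a factor $1+\epsilon$.

## 1 Introduction

Fluid models are used in scheduling largely because their optimal controls can often be written down. A good example is the pull flow shop of Perkins and Kumar [1], which has one part-type, a constant demand, and non-decreasing holding costs. There, each machine idles until some starting time, and its rate is non-increasing afterwards. The starting times are fixed by "deferral times," which solve at most $L$ quadratic programs in $O(L)$ variables, where $L$ is the number of machines. The same paper solves re-entrant lines whose final machine is the bottleneck, and leaves open the cases of several part-types and of general re-entrant lines.

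Such problems are closely related to separated continuous linear programs; see Pullan [2] and Weiss [3] for piecewise constant solutions and exact algorithms. Fleischer and Sethuraman [4] give an approximation scheme for draining a fluid network, and note that solutions of polynomial size were not known to exist.

The closest lower bounds known to us concern richer models. For flows over time with transit times and a choice of routes, the networks of Zadeh [5] force exponentially many rate changes, and Disser and Skutella [6] prove that computing the least average arrival time is NP-hard. Parametric linear programs can have exponentially many breakpoints (Murty [7]), even with two variables per inequality (Gärtner, Helbling, Ota and Takahashi [8]). A flow shop with two part-types has no transit times and no choice of route, and all its capacity constraints involve the same two streams of material.

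In this paper we show that two part-types are nevertheless enough. Read backwards in time, a machine that works as late as possible is a queue that works as early as possible. We find four priority queues which together split every pulse of one part-type into two, and we choose non-decreasing costs that force every optimal control to follow a series of such queues closely. This yields exponentially many switches (Theorem 1) and #P-hardness (Theorem 2). The multiplication of rate changes by interacting flows is known in fluid simulation as the ripple effect [9]. The idea of perturbing a doubling construction so that it lists subset sums is taken from [6].

We then solve exactly a family of re-entrant lines which visit no machine more than twice (Theorem 3). Their production rates move along a Klee–Minty cube [10], as in [8]. We arrange the switching times so that a harmonic number with exponentially many digits appears in the cost. This rules out any analogue of the quadratic programs of [1], without any assumption from complexity theory (Theorem 4).

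## 2 System Description

A route consists of $L$ operations. Operation $i$, for $0\le i\le L-1$, moves material from buffer $b_i$ to buffer $b_{i+1}$ at a measurable rate $u_i(t)\ge0$. Raw material in $b_0$ is free and unlimited. With $u_L:=d>0$ denoting the demand rate, the buffer levels are
$$x_i(t)=x_i(0)+\int_0^t(u_{i-1}-u_i),\qquad 1\le i\le L .$$
We require $x_i\ge0$ for $i<L$, while a negative $x_L$ is a shortfall. The cost is
$$J(u)=\int_0^\infty\Big[\sum_{i=1}^{L-1}c_i\cdot x_i+c_L^+\cdot x_L^++c_L^-\cdot x_L^-\Big]dt,$$
where $0=c_0\le c_1\le\dots\le c_{L-1}\le c_L^+$ and $c_L^-\ge0$. We consider two kinds of system.

(i) *Flow shops with two part-types.* All the quantities above are vectors with one component for each of the part-types $A$ and $B$, and inequalities hold componentwise. Operation $i$ has its own machine $M_i$, which imposes $\alpha_i\cdot u_i\le1$ for a vector $\alpha_i$ of strictly positive processing times.

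(ii) *Re-entrant lines*, as in [1, Section 9]. There is one part-type, and each operation is assigned to a machine. The rates of the operations at machine $M$ sum to at most $\mu_M$.

In both cases the demand must load each machine strictly below its capacity. We write $J^*$, or $J^*(x)$ for initial state $x$, for the optimal cost. Cumulative productions are uniformly Lipschitz, so the optimum is attained, by the Arzelà–Ascoli theorem and Fatou's lemma. The *size* of rational data is the length of their binary encoding.

## 3 The Priority Cascades

In this section and the next, $\tau$ denotes time in an auxiliary queueing system. It will later be reversed time.

A *flow* $Z=(U,V)$ is a pair of bounded, continuous, non-negative, non-decreasing functions on $\mathbb R$ or on a half-line $(-\infty,T]$. They are the cumulative amounts of $A$ and $B$. A *station* is specified by a priority type and numbers $\gamma\in[0,1]$ and $\mu>0$. At a given station, $P$ denotes the priority component of a flow and $Q$ the other one. An *admissible output* for the input $Z$ is a Lipschitz flow $\tilde Z\le Z$ with
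$$\dot{\tilde Q}+\gamma\dot{\tilde P}\le\mu. \tag{1}$$

For non-negative, non-decreasing $f$, put
$$\Gamma_\mu f(\tau):=\inf_{\sigma\le\tau}\{f(\sigma)+\mu(\tau-\sigma)\}.$$
This is the output of a queue with input $f$ and service rate $\mu$, and it is the largest non-decreasing $\mu$-Lipschitz function below $f$. The map $\Gamma_\mu$ is non-expansive in the supremum norm $\|\cdot\|$. If $f\le2$ and $f$ is constant from time $\tau_0$ on, then $\Gamma_\mu f=f$ from time $\tau_0+2/\mu$ on.

We need the following standard property of priority service.

**Lemma 1** *For a station with $\gamma>0$, define $\Phi Z=(P',Q')$ by*
$$P'=\Gamma_{\mu/\gamma}P,\qquad Q'+\gamma P'=\Gamma_\mu(Q+\gamma P).$$
*Then $\Phi Z$ is an admissible output, and every admissible output satisfies $\tilde P\le P'$ and $\tilde Q+\gamma\tilde P\le Q'+\gamma P'$.*

**Proof:** The two bounds and (1) follow from the description of $\Gamma_\mu$. It remains to show that $0\le Q'\le Q$ and that $Q'$ is non-decreasing. Let $f=\gamma P$ and $g=Q+f$, so that $Q'=\Gamma_\mu g-\Gamma_\mu f$. For $\sigma\le\tau$ we have $f(\sigma)\le g(\sigma)\le f(\sigma)+Q(\tau)$, whence $0\le Q'\le Q$.

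Let $\tau_1<\tau_2$. For $\sigma\le\tau_1$,
$$g(\sigma)+\mu(\tau_2-\sigma)\ \ge\ \Gamma_\mu g(\tau_1)+\mu(\tau_2-\tau_1)\ \ge\ Q'(\tau_1)+\Gamma_\mu f(\tau_2).$$
For $\tau_1\le\sigma\le\tau_2$, the left side is again at least the right side, because $Q(\sigma)\ge Q'(\tau_1)$. Taking the infimum over $\sigma$ gives $Q'(\tau_2)\ge Q'(\tau_1)$. □

A *cascade* is a series of $K\ge2$ stations with $1/W\le\mu_k\le2$, for an integer $W\ge1$. Its input $Z_0^*$ is always one unit of $B$, arriving at rate 1 on $[0,1]$, followed by one unit of $A$, arriving at rate 1 on $[1,2]$. If $(P,Q)$ are the components of $Z^*_{k-1}$ at station $k$, then $Z_k^*$ has components
$$P\quad\text{and}\quad\Gamma_{\mu_k}(Q+\gamma_kP)-\gamma_kP. \tag{2}$$
As part of the definition, we require at each station that
$$\dot P\le1,\qquad\gamma_k\dot P\le\mu_k. \tag{3}$$
Thus the priority type passes without delay, and the other type queues for the leftover rate $\mu_k-\gamma_k\dot P$. By induction, $Z_k^*=0$ for $\tau\le0$, and $Z_k^*=(1,1)$ for $\tau\ge\tau_k:=2+2kW$.

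## 4 The Doubling Stages

Fix $n\ge1$, $0<\xi\le1/4$, and numbers $\beta_1,\dots,\beta_n\ge0$ with
$$\bar\beta:=\sum_k\beta_k\le\xi\,4^{-n}/8. \tag{4}$$
The $\beta_k$ are needed only for Theorem 2. Define
$$r_k=4^{-k},\qquad h_0=1,\qquad h_k=\frac{h_{k-1}}{1+r_k},\qquad s_k=r_kh_k+\beta_k.$$
Then $h_k\ge e^{-1/3}>2/3$. By (4), $s_1<1/4$ and $s_{k+1}\le s_k/2$. *Stage $k$* consists of the following four stations.

| Station | Constraint | Priority |
|---|---|---|
| 1 | $\dot V\le s_k$ | $A$ |
| 2 | $\dot U+\dot V\le h_{k-1}$ | $A$ |
| 3 | $\dot U\le h_k$ | $B$ |
| 4 | $\dot U+\dot V\le h_{k-1}+\beta_k=h_k+s_k$ | $B$ |

Station 1 makes the flow of $B$ steady. At station 2, each pulse of $A$ holds $B$ back, and is therefore followed by a burst of $B$. Station 3 stretches the pulse so that its tail overlaps the burst. At station 4, the burst holds back this tail, which then leaves as a separate pulse.

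**Lemma 2** *Stages $1,\dots,n$ form a cascade with $W=4^{n+1}$. The output $(U,V)$ of stage $k$ has the following properties.*

*(a) $U=0$ before time 1, and $[1,\infty)$ is divided into $2^k$ intervals, called cells, indexed by the words $w\in\{0,1\}^k$. Cell $w$ consists of a pulse of length $\ell_w\le1$, on which $\dot U=h_k$, followed by a gap of length $g_w\ge r_k\ell_w$, on which $\dot U$ equals the level $\lambda_w:=\sum_jw_j\beta_j$. The last cell is $0\cdots0$, and all pulses end before time 3.*

*(b) With $\ell_\emptyset=1$, for $w\in\{0,1\}^{k-1}$,*
$$\ell_{w1}=\ell_w,\qquad \ell_{w0},\,g_{w1}\in[(1-\xi)r_k\ell_w,\ (1+\xi)r_k\ell_w].$$

*(c) $V(\tau)\ge\min(s_k\tau/2,1)$ and $V(1/s_k)=1$. Outside the pulses, $\dot V\ge s_k$ on $[0,1/s_k]$.*

**Proof:** The input $Z_0^*$ satisfies (a) for $k=0$. Consider stage $k\ge1$, and drop the subscript $k$ from $r,h,s,\beta$. The input of the stage has $V\ge\min(s\tau,1)$. For $k=1$ this is clear, and otherwise it follows from (c). So station 1 outputs $V=\min(s\tau^+,1)$, which has rate $s$ throughout $[0,4]$. No queue forms at stations 2–4 before time 1.

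Take an input cell $w$, with parameters $\ell,g,\lambda$, and suppose that stations 2–4 are empty when it begins. Measure time from the end of its pulse.

At station 2, an amount $s\ell$ of $B$ accumulates during the pulse. Then $B$ leaves at rate $h_{k-1}-\lambda$ on $[0,e_1]$, and at rate $s$ afterwards. At station 3, an amount $rh\ell$ of $A$ accumulates during the pulse. So $A$ leaves at rate $h$ until time $e_2$, and at rate $\lambda$ afterwards. Here
$$e_1=\frac{s\ell}{h-\lambda-\beta},\qquad e_2=\frac{rh\ell}{h-\lambda}\le e_1.$$
Put $b=\bar\beta/(rh)\le3\xi/16$. Then
$$1\le\frac{e_1}{r\ell}\le\frac{1+b}{1-b}\le1+\xi .$$
In particular $e_1\le\ell$.

At station 4, no queue forms before time 0. On $[0,e_1]$ the leftover rate is $\lambda+\beta$. The queue of $A$ is a concave function on this interval, with final value $rh\ell-\beta e_1\ge(1-b)rh\ell>0$. So $A$ leaves at rate $\lambda+\beta$ throughout $[0,e_1]$. After $e_1$ the leftover rate is $h$ and the arrival rate is $\lambda$. Hence $A$ leaves at rate $h$ for a further time
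$$e_3=\frac{rh\ell-\beta e_1}{h-\lambda}\in\Big[(1-b)r\ell,\ \frac{r\ell}{1-b}\Big],$$
and at rate $\lambda$ afterwards.

Since $e_1+e_3\le\frac52r\ell$ and $g\ge4r\ell$, all three queues are empty before the next cell begins. Cell $w$ has thus been replaced by cell $w1$, with parameters $(\ell,e_1,\lambda+\beta)$, followed by cell $w0$, with parameters $(e_3,g-e_1-e_3,\lambda)$. Each new gap has length at least $r\ell$. The last pulse ends by time $2+\frac52\sum_{j\ge1}r_j<3$, so the whole analysis takes place while station 1 outputs $B$ at rate $s$. This proves (a) and (b), and the rates found above satisfy (3).

After station 1, type $B$ waits only at station 2. Its queue there is at most $s\min(1,(\tau-1)^+)\le s\tau/2$ for $\tau\ge0$, and is zero after time 3. Together with the rates found above, this gives (c). □

By Lemma 2, every pulse and every gap after stage $n$ has length at least
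$$\ell_*:=r_n\prod_{k=1}^n(r_k/2)=2^{-n(n+4)}. \tag{5}$$

**Example 1** *The first two stages.*

Let all $\beta_k=0$, so that $e_1=e_3=r\ell$. Stage 1 turns the pulse $[1,2]$ into the pulses $[1,2]$ and $[\frac94,\frac52]$, of height $\frac45$. Stage 2 adds the pulses $[\frac{33}{16},\frac{34}{16}]$ and $[\frac{161}{64},\frac{162}{64}]$, and lowers the height to $\frac{64}{85}$. □

## 5 From Cascades to Optimal Controls

We now turn any cascade into a flow shop. Given an accuracy $0<\epsilon\le1/2$, define
$$T=\tau_K,\qquad\zeta=\frac{\epsilon}{6^KW},\qquad\zeta_k=6^{k-1}\zeta,\qquad\theta=\frac{\zeta^3}{20T^2},\qquad\delta=\theta^{K+1}.$$

The shop has $L=K+1$ machines. The final machine $M_K$, which we call station 0, has the constraint $u^A+u^B\le1$. For $k\ge1$, machine $M_{K-k}$ has the constraint (1) of station $k$, with $\gamma_k$ replaced by $\bar\gamma_k=\max(\gamma_k,\zeta)$. All processing times are then positive. Let $\Phi_k$ be the map of Lemma 1 for this modified station.

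Let $\omega_k$ have entry 2 for the priority type of station $k$, and entry 1 for the other type. For a parameter $\nu\in\{1,2\}$, the costs are
$$c_1=\nu\theta^K\omega_K,\qquad c_{L-k}=\theta^k\omega_k\ \ (1\le k<K),\qquad c_L^+=(1,1),\qquad c_L^-=(2,1).$$
They increase along the route. With $N_0=(T-1,1)$ and $N_k=(1-\zeta_k,1-\zeta_k)$ for $k\ge1$, the initial state is
$$x_L(0)=-N_0,\qquad x_{L-k}(0)=N_{k-1}-N_k\ge0.$$
Both demand rates equal $\delta/(8WT^2)$. The demand therefore uses at most a fraction $\rho:=\delta/(4T^2)$ of any machine.

A *plan* is a sequence of flows $Z_0\ge Z_1\ge\dots\ge Z_K$ on $(-\infty,T]$, such that $Z_k$ is Lipschitz, obeys the rate constraint of $M_{K-k}$, and has $Z_k(T)=N_k$. Its cost is
$$I(Z)=\int_{-\infty}^T\Big[c_L^-\cdot Z_0+\sum_{k=1}^Kc_{L-k}\cdot(Z_{k-1}-Z_k)\Big]d\tau .$$
Let $I^*$ be the infimum of this cost. The plan *of a control* $u$ records the production still outstanding at time $T-\tau$:
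$$Z_k(\tau)=\Big(N_k-\int_0^{T-\tau}u_{K-k}\Big)^+. \tag{6}$$

We use two simple facts. First, by telescoping, every plan satisfies
$$0\le\sum_{j>k}c_{L-j}\cdot(Z_{j-1}-Z_j)\le4\theta^{k+1}(U_0+V_0). \tag{7}$$
Second, suppose that $Z_0,\dots,Z_{k-1}$ meet the requirements of a plan, and that $Z_{k-1}(\tau_{k-1})\ge N_k$. Put $Z_j=\Phi_j(Z_{j-1}\wedge N_j)$ for $j\ge k$, where $\wedge$ is the componentwise minimum. Then $Z_j=N_j$ from time $\tau_j$ on, so the result is a plan. We call it the *completion* of $Z_0,\dots,Z_{k-1}$.

In particular, we can complete $\hat Z_0:=((\tau-1)^+,\min(\tau^+,1))$. By (7), this gives
$$I^*\le\int c_L^-\cdot\hat Z_0+2\theta T^2\le2T^2. \tag{8}$$

The next lemma shows that little is lost by working with plans.

**Lemma 3** *The plan $Z$ of a control $u$ has $I(Z)\le J(u)$. Moreover, $J^*\le I^*+\delta$.*

**Proof:** Before positive parts are taken in (6), the difference $Z_{k-1}-Z_k$ equals $x_{L-k}(T-\tau)$. Hence $0\le Z_{k-1}-Z_k\le x_{L-k}(T-\tau)$. Also $Z_0\le x_L^-(T-\tau)$. So (6) is a plan, and $I(Z)\le J(u)$.

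Conversely, given a plan, use the control
$$u_{K-k}(t)=d+(1-\rho)\dot Z_k(T-(1-\rho)t).$$
It obeys the capacity constraints. Its buffer levels are $Z_{k-1}-Z_k$ and its shortfall is $Z_0$, all evaluated at $T-(1-\rho)t$. So $J^*\le I^*/(1-\rho)\le I^*+4\rho T^2=I^*+\delta$, by (8). □

We can now show that every optimal control, read backwards, follows the cascade.

**Lemma 4** *The plan $Z$ of any optimal control satisfies $\|Z_k-Z_k^*\|\le\epsilon$ on $(-\infty,T]$ for $1\le k\le K$, and $\int_{-\infty}^0(U_0+V_0)\le3\theta T^2$.*

**Proof:** By Lemma 3, $I(Z)\le I^*+\delta$. If $F\ge G$ on $(-\infty,T]$, where $F$ is $R$-Lipschitz and $G$ is non-decreasing, then $F-G$ falls at rate at most $R$ as $\tau$ decreases. Hence
$$\|F-G\|^2\le2R\int(F-G). \tag{9}$$

Consider station 0. Its rate constraint and the value $Z_0(T)=N_0$ show that
$$D_1=U_0-(\tau-1)^+,\qquad D_2=U_0+V_0-\tau^+$$
are non-negative. Their sum is $c_L^-\cdot(Z_0-\hat Z_0)$. So (8) gives $\int(D_1+D_2)\le3\theta T^2$. This proves the last assertion of the lemma, and also that $\int(U_0+V_0)\le T^2$. By (9), $D_1,D_2\le\zeta$, so $\|Z_0-\hat Z_0\|\le\zeta$. Since $\hat Z_0\wedge(1,1)=Z_0^*$, we have the case $k=1$ of
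$$\|Z_{k-1}\wedge(1,1)-Z_{k-1}^*\|\le\zeta_k. \tag{10}$$

Assume (10) for some $k\le K$, and put $Y=Z_{k-1}\wedge N_k$. Then $\|Y-Z_{k-1}^*\|\le\zeta_k$ and $Z_{k-1}(\tau_{k-1})\ge N_k$. Let $Z'$ be the completion of $Z_0,\dots,Z_{k-1}$, so that $Z_k'=\Phi_kY$.

We first compare $Z_k'$ with $Z_k^*$. By (3) and $\zeta\le\mu_k$, the map $\Gamma_{\mu_k/\bar\gamma_k}$ fixes the priority component of $Z_{k-1}^*$. So the priority components of $Z_k'$ and $Z_k^*$ differ by at most $\zeta_k$. Comparing Lemma 1 with (2), and using $|\bar\gamma_k-\gamma_k|\le\zeta$, the other components differ by at most $(2\zeta_k+\zeta)+(\zeta_k+\zeta)$. Thus $\|Z_k'-Z_k^*\|\le5\zeta_k$.

Next we compare $Z_k'=(P',Q')$ with $Z_k=(P,Q)$. The latter is an admissible output for $Y$. By Lemma 1,
$$D_1'=P'-P,\qquad D_2'=(Q'+\bar\gamma_kP')-(Q+\bar\gamma_kP)$$
are non-negative. Moreover,
$$\omega_k\cdot(Z_k'-Z_k)=(2-\bar\gamma_k)D_1'+D_2'\ge D_1'+D_2'.$$
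Applying (7) to both plans gives
$$\delta\ge I(Z)-I(Z')\ge\theta^k\int(D_1'+D_2')-4\theta^{k+1}T^2 .$$
So $\int(D_1'+D_2')\le5\theta T^2=\zeta^3/4$. By (9) with $R=2/\zeta$, both $D_1'$ and $D_2'$ lie in $[0,\zeta]$. Hence $\|Z_k'-Z_k\|\le\zeta$.

Altogether $\|Z_k-Z_k^*\|\le6\zeta_k=\zeta_{k+1}\le\epsilon$, which completes the induction. □

The optimal cost also reveals the total waiting at the last station of the cascade. Let $\Psi$ be the time integral of the queue at station $K$ under (2), and let $J_\nu^*$ be the optimal cost for the parameter $\nu$.

**Lemma 5** $\ |\theta^{-K}(J_2^*-J_1^*)-\Psi|\le7\epsilon T.$

**Proof:** The two shops have the same plans. The two costs of a plan differ by $\theta^K\Omega(Z)$, where $\Omega(Z)=\int\omega_K\cdot(Z_{K-1}-Z_K)$. Let $Z^{(\nu)}$ be the plan of an optimal control for $\nu$. Using each of these plans in the other shop, Lemma 3 gives
$$\Omega(Z^{(2)})-\theta\le\theta^{-K}(J_2^*-J_1^*)\le\Omega(Z^{(1)})+\theta .$$
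Now $\Omega(Z^*)=\Psi$. Splitting the integral at $\tau=0$ and applying Lemma 4, we get $|\Omega(Z^{(\nu)})-\Psi|\le6\epsilon T+6\theta T^2$. Finally, $7\theta T^2\le\epsilon$. □

## 6 Flow Shops with Two Part-Types: The Lower Bounds

Lemmas 2 and 4 together show that deferral times have no counterpart for two part-types.

**Theorem 1** *For each $n\ge1$ there is a flow shop with two part-types, $4n+1$ machines, positive constant demands and increasing holding costs, with the following property. There are $2^{n+1}$ consecutive time intervals on which, under every optimal control, the average of $u_0^A$ is alternately at most $1/8$ and at least $1/2$. In particular, a piecewise constant optimal control has at least $2^{n+1}-1$ switches. All data, including the initial state, are rational and computable in time polynomial in $n$.*

**Proof:** Apply Section 5 to the cascade of Lemma 2, with $\beta_k=0$, $\xi=1/4$, $\nu=1$ and $\epsilon=\ell_*/16$. The claim on the data follows from the explicit formulas. Cut the last gap off at $T$. By (5) and Lemma 4, the average of $\dot U_K$ over each pulse or gap is within $1/8$ of that of $\dot U_K^*$, which is $h_n>2/3$ or $0$ respectively.

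By (6), $\dot U_K(\tau)\le u_0^A(T-\tau)$ almost everywhere, with equality where $U_K>0$. From the end of the first pulse on, $U_K\ge h_n-\epsilon>0$, so equality holds on all the gaps. The images of the pulses and gaps under $t=T-\tau$ are therefore the required intervals. □

A long solution might still have an easily computed cost. The next theorem shows that this is not to be expected.

**Theorem 2** *The following problem is #P-hard under polynomial time Turing reductions. Given a flow shop with two part-types, rational data and non-decreasing holding costs, and an integer $p$ in unary, compute $J^*$ to within $2^{-p}$.*

**Proof:** Given positive integers $a_1,\dots,a_{n-1}$ and $a$, with $n\ge2$, we count the subsets of the $a_k$ with sum $a$. This problem is #P-hard: counting perfect matchings [11] reduces to it when the incidence vectors of the edges are read as numbers in a large base. Put
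$$G=1+a+\sum_k a_k,\qquad m_k=a_k+Gk\ \ (k<n),\qquad m_n=Gn^2,$$
$$\xi=8^{-n},\qquad\eta=\frac{\xi\ell_*}{32Gn^2},\qquad\beta_k=\eta m_k .$$
Since $\sum m_k\le2Gn^2$, condition (4) holds. Write $h=h_n$ and $r=r_n$. For $0\le y\le\ell_*/4$, append to the $n$ stages two stations, both with priority $A$, with constraints
$$\dot V+r\dot U\le rh\qquad\text{and}\qquad\dot V\le r(h-y).$$
The result is still a cascade with $W=4^{n+1}$.

At the first new station, the leftover capacity accumulated since time 0 is $S(\tau)=r(h\tau-U(\tau))$. Its rate is zero on pulses, and at most $rh\le s_n$ elsewhere. By Lemma 2(c), the input satisfies $V\ge\min(S,1)$, so the output is $\min(S,1)$. Count $[0,1]$ as a gap of level 0, and end the last gap when $S=1$, which happens after time 4. The second new station then receives $B$ at rate $r(h-\lambda)$ in each gap of level $\lambda$, and at rate zero at all other times.

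During a gap of length $g$, its queue grows to $rg(y-\lambda)^+$. It then drains at rate $r(h-y)$. Every gap but the last has $g\le2$, so the draining takes at most $4y\le\ell_*$, and ends within the next pulse. Adding the areas of these triangles,
$$(h-y)\Psi(y)=\frac r2\sum_{\text{gaps}}g^2(h-\lambda)(y-\lambda)^+. \tag{11}$$

Fix $0\le j\le n(n-1)/2$, and let $m=a+G(j+n^2)$. Note that $(m+1)\eta\le\ell_*/4$. All levels are multiples of $\eta$. So the second difference of (11) at $y=(m-1)\eta,\ m\eta,\ (m+1)\eta$ equals
$$\frac{r\eta}2(h-m\eta)\sum_{w:\ \lambda_w=m\eta}g_w^2. \tag{12}$$
A word has $\lambda_w=m\eta$ exactly when
$$w_n=1,\qquad\sum_{k<n}w_ka_k=a,\qquad\sum_{k<n}kw_k=j.$$
Let $C_j\le2^{n-1}$ be the number of such words. By Lemma 2(b), each of them has $g_w$ between $(1-\xi)^n$ and $(1+\xi)^n$ times
$$r_n\prod_{k<n:\ w_k=0}r_k=4^{\,j-n(n+1)/2}.$$
Hence the sum in (12), divided by $4^{2j-n(n+1)}$, is within $2^{n-1}\cdot4n\xi\le1/4$ of the integer $C_j$.

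All the scale factors above have polynomial size. So $C_j$ is determined by three values of $\Psi$, each known to polynomially many bits. By Lemma 5, these are obtained from the optimal costs, to polynomially many bits, of six flow shops of polynomial size. The required count is $\sum_jC_j$. □

## 7 Re-Entrant Lines

We now return to one part-type. The notation of Sections 3–6 is no longer in use.

Suppose the final machine of a re-entrant line is visited only once. Theorem 6 of [1] then applies if the capacity of that machine is at most the *capacity per visit* of every machine, that is, its capacity divided by its number of visits. In that case each operation switches at most twice. We show that an arbitrarily small violation of this condition changes the answer completely.

For $n\ge1$, and with $z_{-1}:=0$, consider the Klee–Minty cube
$$\mathcal K=\{z\in\mathbb R^{n+1}:\ |z_k|\le2^k+z_{k-1},\ 0\le k\le n\}.$$
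Its points have $|z_k|\le\bar z_k:=2^{k+1}-1$, and $\bar z\in\mathcal K$. Define
$$w_n(t)=2,\qquad w_k(t)=2^{k+2}(t-1)\ \ (k<n),$$
$$\kappa_{n+1}=0,\qquad\kappa_k=w_k+|\kappa_{k+1}|.$$
On $[0,1]$, each $\kappa_k$ has absolute value and Lipschitz constant less than $\Delta:=2^{n+2}$.

The next lemma is a version of the shadow theorem of [8] with explicit breakpoints. Its proof uses the relation between iterated folding and the parabola, which is also used in [12].

**Lemma 6** *Let $0<t<1$. A point $z\in\mathcal K$ maximizes $w(t)\cdot z$ if and only if*
$$\kappa_kz_k=|\kappa_k|(2^k+z_{k-1})\quad\text{for all }k. \tag{13}$$
*The maximizer $z(t)$ is unique except at the times $1-1/(2i)$, $1\le i<2^n$. At these times $z_n(t)$ steps up through the values $1,3,\dots,2^{n+1}-1$. Moreover,*
$$\int_0^1w(t)\cdot z(t)\,dt=\frac32+\frac12\sum_{k=0}^n4^k+H,\qquad H:=\sum_{i=1}^{2^n-1}\frac1i. \tag{14}$$

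**Proof:** We have
$$\sum_k2^k|\kappa_k|-w\cdot z=\sum_k\big[|\kappa_k|(2^k+z_{k-1})-\kappa_kz_k\big].$$
Each term on the right is non-negative on $\mathcal K$. All of them vanish for a suitable choice of signs in $z_k=\pm(2^k+z_{k-1})$. This proves (13).

These sign choices give the vertices of $\mathcal K$. By induction on $n$, each odd integer in $[-\bar z_n,\bar z_n]$ is the last coordinate of exactly one vertex. Summing the equations $z_k^2=(2^k+z_{k-1})^2$ shows that, at a vertex,
$$z_n^2=\sum_{k\le n}4^k+\sum_{k<n}2^{k+2}z_k,$$
and hence
$$w(t)\cdot z=2z_n-(1-t)z_n^2+(1-t)\sum_{k\le n}4^k .$$
A negative $z_n$ is never best, and passing from $z_n=2i-1$ to $z_n=2i+1$ gains $4-8i(1-t)$. This gives the breakpoints. It also shows that the maximum equals
$$1+t+\sum_{i=1}^{2^n-1}\big(4-8i(1-t)\big)^++(1-t)\sum_{k\le n}4^k .$$
The $i$-th positive part has integral $1/i$, and (14) follows. □

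**The route.** Let $d$ be a positive integer, and let $m=2n+2$. The route consists of blocks $B_1,\dots,B_{m+1}$ of consecutive operations. The first $m$ blocks are, in order,
$$G_0^+,\dots,G_n^+,\ G_0^-,\dots,G_n^-.$$
Block $G_k^+$ visits the machines $F_k^+,E_k,D_k$, in that order. Block $G_k^-$ visits $F_k^-,F_{k+1}^+,F_{k+1}^-,E_k$, with the middle two omitted when $k=n$. Block $B_{m+1}$ is a single operation on a separate final machine. Thus $L=7n+6$, and no machine is visited more than twice.

**The capacities.** Give $B_j$ the nominal rate $o_j=d+j\Delta$. Write $o_k^\pm$ for the nominal rate of $G_k^\pm$, and put $o_{-1}^-=0$. The final machine has capacity $o_{m+1}$, and
$$\mu_{E_k}=o_k^++o_k^-,\qquad\mu_{D_k}=o_k^++\bar z_k,\qquad\mu_{F_k^\pm}=o_k^\pm+o_{k-1}^-+2^k .$$
Every capacity per visit is at least $o_1>d$.

Suppose each $G_k^\pm$ runs at rate $o_k^\pm\pm z_k$, and $B_{m+1}$ at rate $o_{m+1}$. Then each $E_k$ is fully loaded, and the remaining capacity constraints hold if and only if $z\in\mathcal K$. Since $\bar z_k<\Delta/2$, the block rates $y_j$ then satisfy
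$$d<y_1<y_2<\dots<y_{m+1}. \tag{15}$$

**The costs.** Let $C=4\Delta$. Define affine functions $f_1,\dots,f_{m+1}$ by $f_1=0$ and
$$f_{j+1}(t)-f_j(t)=\begin{cases}C(1+t)+w_k(t)&\text{if }B_j=G_k^+,\\ C(1+t)&\text{if }B_j=G_k^-.\end{cases}$$
These differences are positive for $t\ge0$. The slopes $\hat c_j$ of the $f_j$ satisfy $\hat c_{j+1}\ge\hat c_j+C$.

The buffer feeding the first operation of $B_j$ is its *entry buffer*, and has holding cost $\hat c_j$. The buffers feeding its other operations are *interior*, and have holding cost $\hat c_{j+1}$. Put $c_L^+=\hat c_{m+1}$ and $c_L^-=f_{m+1}(1)$. The holding costs are then non-decreasing.

Let $p_L(t)=c_L^-(2-t)$, and let $T_j$ solve $f_j(T_j)=p_L(T_j)$. Then
$$1=T_{m+1}<T_m<\dots<T_1=2 .$$

**The control.** Under the control $u^\circ$, all operations of $B_j$ run at a common rate $y_j(t)$.

- For $t<1$, these are the block rates belonging to $z(t)$.
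- For $T_{j+1}\le t<T_j$, block $B_i$ runs at rate $\bar y_{\min(i,j)}$, where $\bar y$ denotes the block rates belonging to $\bar z$.
- For $t\ge2$, all rates equal $d$.

No rate exceeds its value in $\bar y$ after time 1, so the capacity constraints hold.

Let $x^\circ$ be the initial state from which $u^\circ$ brings all levels to zero at time 2. The interior buffers are then always empty. By (15), the entry buffer of $B_j$, for $j\ge2$, is positive before $T_j$ and empty afterwards, and $x_L<0$ before time 2. So $u^\circ$ is feasible from $x^\circ$.

We prove optimality by weak duality, in the manner usual for continuous linear programs [2], [3].

**Lemma 7** *There are an integer vector $p^\circ$ and a rational number $\Lambda_0$, both of size polynomial in $n$ and $\log d$, such that every initial state $x$ satisfies*
$$J^*(x)+p^\circ\cdot x\ \ge\ \Lambda_0-H, \tag{16}$$
*with equality at $x^\circ$. The control $u^\circ$ is optimal from $x^\circ$. Under every optimal control from $x^\circ$, the first operation of $G_n^+$ has rate $o_n^++z_n(t)$ for almost all $t\in(0,1)$.*

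**Proof:** *Machine prices.* On $[0,2]$, let
$$g_j=\min(f_{j+1},p_L)-\min(f_j,p_L),\qquad1\le j\le m.$$
This equals $f_{j+1}-f_j$ until $T_{j+1}$, then decreases to zero at $T_j$, and stays zero. Write $g_k^\pm$ for the function belonging to $G_k^\pm$. Give the final machine the price $(p_L-f_{m+1})^+$, and the other machines the following prices $\pi_M$.

| | $F_k^\pm$ | $E_k$ | $D_k$ |
|---|---|---|---|
| $0\le t<1$ | $\max(\pm\kappa_k,0)$ | $g_k^+-\max(\kappa_k,0)$ | $0$ |
| $1\le t\le2$ | $0$ | $g_k^-$ | $g_k^+-g_k^-$ |

These prices are non-negative. Indeed, for $t<1$ the price of $E_k$ is at least $C-2\Delta>0$. For $t\ge1$ with $g_k^->0$, the earlier block $G_k^+$ still has $g_k^+=C(1+t)+w_k$. This is at least $g_k^-$, because $w_k\ge0$.

Under $u^\circ$, every machine with a positive price is fully loaded. For $t<1$ this follows from (13). For $t\ge1$ it holds because $g_j>0$ implies that $B_1,\dots,B_j$ run at the rates $\bar y_1,\dots,\bar y_j$.

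*Buffer prices.* The prices of the operations of $B_j$ sum to $g_j$. The only case needing a calculation is $G_k^-$ with $t<1$, where the sum is
$$g_k^+-\kappa_k+|\kappa_{k+1}|=g_k^+-w_k=g_k^-.$$
Let $p_i$ be the sum of the prices of operations $0,\dots,i-1$. The entry buffer of $B_j$ then has price $\min(f_j,p_L)$, and for $i=L$ we recover $p_L$. All prices vanish at time 2. We claim that, as measures on $(0,2]$,
$$\mathrm dp_i\le c_i\,\mathrm dt,\qquad1\le i<L. \tag{17}$$
There are three cases.

- For the entry buffer of $B_j$, (17) is clear, with equality before $T_j$.
- Consider an interior buffer of $B_j$ feeding an $F$ or $E$ machine. Before time 1, its price is $f_j$ plus at most three $F$ prices. Its slope is then at most $\hat c_j+3\Delta<\hat c_{j+1}$, so (17) is strict on $(0,1)$. At time 1 the price drops to that of the entry buffer, and follows it afterwards.
- Consider the buffer feeding $D_k$, in $B_j=G_k^+$. Its price is $f_{j+1}$ before time 1, and drops by $w_k(1)\ge0$ at time 1. Afterwards it is $\min(f_j,p_L)+g_k^-$, whose slope is at most $\hat c_j+C\le\hat c_{j+1}$.

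*The bound.* Take any initial state and any feasible control. By (17), and since $x_L\dot p_L\le c_L^-x_L^-$, integration by parts gives
$$J(u)\ge\sum_{i=1}^L\int_0^2x_i\,\mathrm dp_i=-p(0)\cdot x(0)-\int_0^2\sum_{i=1}^Lp_i\dot x_i\,\mathrm dt .$$
Also,
$$\sum_{i=1}^Lp_i\dot x_i=\sum_{i=0}^{L-1}(p_{i+1}-p_i)u_i-p_Ld\ \le\ \sum_M\mu_M\pi_M-p_Ld .$$
With $p^\circ:=p(0)$, it follows that
$$J(u)+p^\circ\cdot x(0)\ge\int_0^2\Big(p_Ld-\sum_M\mu_M\pi_M\Big)\mathrm dt. \tag{18}$$
For $u^\circ$ from $x^\circ$, every step is an equality. So $u^\circ$ is optimal.

For $t<1$, full loading under $u^\circ$ gives
$$\sum_M\mu_M\pi_M=o_{m+1}(p_L-f_{m+1})+\sum_{j\le m}o_j(f_{j+1}-f_j)+w(t)\cdot z(t).$$
Apart from the term $w(t)\cdot z(t)$, the integrand in (18) is affine on $[0,1]$ and on each $[T_{j+1},T_j]$, with coefficients and endpoints of polynomial size. Hence (14) gives (16).

*The optimal rates.* Any optimal control from $x^\circ$ makes every step above an equality. So on $(0,1)$ the interior buffers feeding $F$ and $E$ machines are empty. In each block, the $F$ and $E$ operations therefore share one rate almost everywhere. Each $E_k$ has a positive price and so is fully loaded. The rates thus have the form $o_k^\pm\pm z_k$, and $z\in\mathcal K$ by the capacity constraints of the $F$ machines. Those $F$ machines with a positive price are fully loaded, which is (13). By Lemma 6, $z=z(t)$ almost everywhere. □

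For $\epsilon>0$, let $\mathcal R_{n,\epsilon}$ be the above line with $d=\lceil m\Delta/\epsilon\rceil$.

**Theorem 3** *The re-entrant line $\mathcal R_{n,\epsilon}$ has one part-type, $7n+6$ operations, at most two visits to each machine, and non-decreasing holding costs. For fixed $\epsilon$, its capacities, costs and demand are integers of $O(n)$ bits. Its final machine is visited once, and has capacity at most $1+\epsilon$ times the capacity per visit of every machine. From the initial state $x^\circ$, every optimal control has at least $2^n-1$ switches.*

**Proof:** We have $o_{m+1}/o_1\le1+m\Delta/d\le1+\epsilon$. The rest follows from the construction and Lemmas 6 and 7. □

The state $x^\circ$ is rational, but we do not claim that it has small size. Its size plays no role in the next section.

## 8 The Limits of Quadratic Programming

In the quadratic programs of [1, Theorem 5], the constraints are linear and the objective is quadratic, jointly in the unknown clearing times and the initial buffer levels. We show that no result of this form holds for re-entrant lines, whatever the unknowns are taken to be.

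A *program* consists of a rational quadratic polynomial $f(x,v)$, not necessarily convex, and finitely many rational linear inequalities in $(x,v)$, which may be strict. Here $x$ is the initial state, and $v$ is any vector of unknowns. A family of programs *describes* a line if, for every initial state $x$ with $x_L<0$, the minimum of $f(x,v)$ over all members and all feasible $v$ exists and equals $J^*(x)$.

The family may have any number of members, and may depend on the line in any way. A rule that selects members by linear tests on $x$, as in [1], can be absorbed into the inequalities.

**Theorem 4** *Fix $\epsilon>0$. Every family of programs that describes $\mathcal R_{n,\epsilon}$ has a member of size $2^{\Omega(n)}$.*

**Proof:** Choose a member, of size $S$, and a feasible $v^\circ$ with $f(x^\circ,v^\circ)=J^*(x^\circ)$. Add to its constraints the inequalities $x_L<0$ and $x_i\ge0$ for $i<L$. By Lemma 7, the quadratic
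$$F(x,v)=f(x,v)+p^\circ\cdot x$$
is at least $\Lambda_0-H$ on the resulting feasible set, with equality at $(x^\circ,v^\circ)$.

We bound the size of this minimum by the usual argument for quadratic programs; compare Vavasis [13]. Let $\mathcal A$ be the affine space defined by the constraints that are tight at $(x^\circ,v^\circ)$. That point is a local minimum of $F$ on $\mathcal A$, and hence a stationary point on $\mathcal A$. The Lagrange conditions for stationarity thus form a solvable rational linear system. By Cramer's rule, it has a solution of size polynomial in $S+n$.

A quadratic takes the same value at any two of its stationary points on $\mathcal A$, since its derivative along the segment joining them is affine and vanishes at both ends. Therefore $\Lambda_0-H$, and so also $H$, has size polynomial in $S+n$.

On the other hand, a prime strictly between $2^{n-1}$ and $2^n$ divides exactly one of the integers $1,\dots,2^n-1$. It therefore divides the denominator of $H$ in lowest terms. By the prime number theorem, the product of these primes has $\Omega(2^n)$ bits. Hence $(S+n)^{O(1)}\ge\Omega(2^n)$, and $S=2^{\Omega(n)}$. □

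## 9 Concluding Remarks

We have shown that the simple solution of the pull flow shop depends both on having a single part-type and on having no re-entry. With a second part-type, optimal controls can oscillate exponentially often, and the optimal cost is #P-hard to compute to high precision. With a second visit, small quadratic programs cannot describe the optimal cost, even arbitrarily close to the solved case in which the final machine is the bottleneck.

These results concern exact or high precision optimization, with a growing number of machines. They do not exclude approximation schemes such as that of [4]. It would be interesting to know whether Theorem 1 remains true when the ratios between the costs are polynomially bounded, or when the two part-types have equal processing times at each machine. We also do not know whether the analogue of Theorem 4 holds for flow shops with two part-types.

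## References

[1] J. R. Perkins and P. R. Kumar, "Optimal control of pull manufacturing systems," *IEEE Trans. Automat. Control*, vol. 40, pp. 2040–2051, 1995.

[2] M. C. Pullan, "Forms of optimal solutions for separated continuous linear programs," *SIAM J. Control Optim.*, vol. 33, pp. 1952–1977, 1995.

[3] G. Weiss, "A simplex based algorithm to solve separated continuous linear programs," *Mathematical Programming*, vol. 115, pp. 151–198, 2008.

[4] L. Fleischer and J. Sethuraman, "Approximately optimal control of fluid networks," IBM Research Report RC22834, 2003. See also *Mathematics of Operations Research*, vol. 30, pp. 916–938, 2005.

[5] N. Zadeh, "A bad network problem for the simplex method and other minimum cost flow algorithms," *Mathematical Programming*, vol. 5, pp. 255–266, 1973.

[6] Y. Disser and M. Skutella, "The simplex algorithm is NP-mighty," arXiv:1311.5935.

[7] K. G. Murty, "Computational complexity of parametric linear programming," *Mathematical Programming*, vol. 19, pp. 213–219, 1980.

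[8] B. Gärtner, C. Helbling, Y. Ota, and T. Takahashi, "Large shadows from sparse inequalities," arXiv:1308.2495, 2013.

[9] D. R. Figueiredo, B. Liu, Y. Guo, J. Kurose, and D. Towsley, "On the efficiency of fluid simulation of networks," Computer Science Technical Report 04-82, University of Massachusetts, Amherst, 2004.

[10] V. Klee and G. J. Minty, "How good is the simplex algorithm?," in *Inequalities III* (O. Shisha, ed.), pp. 159–175, Academic Press, 1972.

[11] L. G. Valiant, "The complexity of computing the permanent," *Theoretical Computer Science*, vol. 8, pp. 189–201, 1979.

[12] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, vol. 94, pp. 103–114, 2017.

[13] S. A. Vavasis, "Quadratic programming is in NP," *Information Processing Letters*, vol. 36, pp. 73–77, 1990.
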